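# Attainable Consensus Values in Discrete-Time Polar Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the DeGroot model, the consensus value is a weighted average of the initial opinions, however the network varies in time. We ask which functions of the initial opinions it can be when susceptibility depends on opinion. All individuals share a continuous susceptibility function, positive on a compact interval containing the opinions. The directed, time-varying network is chosen without knowledge of the opinions, and may include mediators, whose initial opinions are arbitrary and are to be disregarded. We show that the consensus value can uniformly approximate the median if, and only if, the susceptibility is constant on no subinterval. In that case, a test on pairs of opinion profiles characterizes all continuous functions that can be approximated. We make the test explicit for stubborn positives and for stubborn neutrals of one sign. There, seven mediators suffice for every continuous monotone mean, and one inequality determines where monotonicity can fail. Stubborn extremists on a symmetric interval attain every continuous odd monotone mean, and nothing else if all nonzero weights are at least $1/4$.

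## I. Introduction

A model of opinion dynamics should say whether a group comes to agree, and also what it agrees on. For the DeGroot model [1], both answers are classical. Mild connectivity of the time-varying network gives consensus [2], and by linearity the consensus value is a weighted average of the initial opinions. Whoever arranges the conversations can change the weights of this average but not its form.

Several lines of work seek a prescribed outcome. For the Friedkin-Johnsen model [3], the recent paper [4] determines which weighted averages can be realized by tuning constant susceptibilities. Nonlinear outcomes have been obtained by designing the update rule for the purpose: see [5] for generalized means, [6] for the maximum and other functions, and [7] for the median. In the opinion model of [8], the median is itself the update rule.

In polar opinion dynamics, the update rule is given. Each individual moves toward an average of her neighbors, to an extent that depends on her own opinion. The model was introduced in continuous time by Amelkin, Bullo and Singh [9]. Liu, Ye, Anderson, Başar and Nedić [10] formulated it in discrete time, with weights that vary in time independently of the opinions. For two susceptibility functions, they gave conditions for consensus and for its value to be extreme, and they proposed quantifying how susceptibility shifts that value. Convergence results for other functions and for mixed populations followed in [11], [12].

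In this paper, we ask which *functions* of the initial opinions the model of [10] can produce as its consensus value, up to arbitrarily small uniform error, when the weights are chosen in advance and mediators may be added. We know of no earlier treatment of this question. We answer it for every common susceptibility function that is continuous, positive and nowhere constant on a compact opinion interval. The answer is far larger than a family of shifted averages. For example, a jury of stubborn positives, none of whom is completely immovable, can be led arbitrarily close to its median opinion or to its harshest one.

The question resembles agenda control [13], except that our agenda setter knows nothing about the opinions. It also resembles approximation by control of ensembles [14], [15]. Here, however, no vector field can be reversed, every step is an averaging step, and the nonzero weights are bounded below. Two ideas in the proofs are borrowed. Locating a median by steps that depend only on a sign is familiar from stochastic approximation [16]. Passing from two-point interpolation to global approximation by a majority operation is the idea of Baker and Pixley [17], and parallels the lattice form of the Stone-Weierstrass theorem [18].

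Section II treats a general susceptibility function, and Section III treats three specific ones. Section IV gives examples and a comparison with fixed networks. Section V concludes.

### A. Preliminaries

For a vector $x$, we write $\underline x=\min_i x_i$, $\overline x=\max_i x_i$ and $I(x)=[\underline x,\overline x]$. Inequalities between vectors are entrywise. The closed segment joining two numbers or points $u,v$, in either order, is $[u,v]$. A function on an interval is *nowhere constant* if it is constant on no subinterval of positive length.

The graph of a matrix $W$ has an arc from $j$ to $i$ when $w_{ij}\ne0$. A sequence of graphs is *repeatedly jointly strongly connected* if, for some $p$, any $p$ consecutive graphs have a strongly connected union. We use one known result.

**Proposition 1** (see [2]). *Let $S(0),S(1),\dots$ be row-stochastic matrices with positive diagonals, whose nonzero entries have a common positive lower bound and whose graphs are repeatedly jointly strongly connected. If $x(t+1)=S(t)x(t)$, then all entries of $x(t)$ converge to a common limit.*

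## II. The General Model

Consider $n$ agents whose opinions obey
$$x_i(t+1)=x_i(t)+f(x_i(t))\sum_{j}w_{ij}(t)\big(x_j(t)-x_i(t)\big).\tag{1}$$
The following two assumptions are in force throughout.

**Assumption 1.** The initial opinions lie in a compact interval $J\subset[-1,1]$ of length $|J|>0$, and $f:J\to(0,1]$ is continuous.

**Assumption 2.** A number $\beta\in(0,\frac12]$ is fixed. Each $W(t)=[w_{ij}(t)]$ is row-stochastic, has a positive diagonal, and has all nonzero entries at least $\beta$. These matrices do not depend on the opinions, and their graphs are repeatedly jointly strongly connected.

We call such a sequence $W(0),W(1),\dots$ a *schedule*. As observed in [10], each step of (1) multiplies $x(t)$ by a row-stochastic matrix with the same graph as $W(t)$. Its nonzero entries are at least $\beta\min f$. Hence the intervals $I(x(t))$ are nested, and by Proposition 1 the opinions converge to a consensus value $x^*$.

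Put $\sigma=(1-\beta)f$, which takes values in $(0,1)$, and
$$g(z,v)=z+\sigma(z)(v-z).$$
The matrix $\widetilde W(t)=(W(t)-\beta I)/(1-\beta)$ is row-stochastic, and (1) reads
$$x_i(t+1)=g\Big(x_i(t),\sum_j\widetilde w_{ij}(t)x_j(t)\Big).\tag{2}$$
Agent $i$ is *idle* if $w_{ii}=1$. She *listens to* $j$ if $w_{ii}=\beta$ and $w_{ij}=1-\beta$, in which case her new opinion is $g(x_i,x_j)$.

Let $n=m+r$ with $m\ge2$. The first $m$ agents are *principals*, and their initial opinions form the *profile* $x\in J^m$. The other $r$ agents are *mediators*, and they too obey (1). A *rule* is a continuous function $\Phi:J^m\to\mathbb R$. It is a *mean* if $\Phi(x)\in I(x)$ for all $x$, and it is *monotone* if $x\le y$ implies $\Phi(x)\le\Phi(y)$.

**Definition 1.** A rule $\Phi$ is *attainable* if, for every $\varepsilon>0$, there are a number $r$ and a schedule such that
$$|x^*-\Phi(x)|\le\varepsilon$$
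for all profiles $x\in J^m$ and all initial opinions of the mediators in $J$. It is *attainable with $r$ mediators* if the same $r$ serves for every $\varepsilon$.

We describe schedules by *programs*. A program is a finite list of instructions of two kinds. In the first, some agents simultaneously listen, each to one other agent. In the second, one agent copies the opinion of another exactly. Agents not mentioned are idle.

**Lemma 1.** *Suppose that, from every initial state, a program leaves a designated agent within $\varepsilon$ of $\Phi(x)$. Then some schedule on the same agents satisfies $|x^*-\Phi(x)|\le2\varepsilon$ for every initial state. The schedule is periodic, and at each time every agent is idle or listens to one other agent.*

*Proof:* Extend the program so that everyone copies the designated agent. Replace each copy by $k$ steps of listening. This changes the result of that instruction by at most $2(1-\min\sigma)^k$. Every instruction is a uniformly continuous self-map of $J^n$, so for large $k$ all agents end within $2\varepsilon$ of $\Phi(x)$, for all initial states. Append a step in which the agents listen along a directed $n$-cycle, and repeat the whole sequence forever. Assumption 2 holds, and the claim follows because the intervals $I(x(t))$ are nested. ∎

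All schedules constructed below come from Lemma 1. Let $\mathcal P_r$ be the set of functions of the profile that a program with $r$ mediators can leave in a mediator, whatever the mediators' initial opinions, while the principals stay idle. These functions are built from the coordinates $x_j$ by composing $g$, so they are continuous.

Our basic device magnifies small differences in susceptibility. A *pull* is a map
$$N(u,v)=u+\lambda(u,v)(v-u)$$
with $\lambda:J^2\to(0,1)$ continuous. Its *mobility* is $\mu(u)=\lambda(u,u)$. Define
$$N_0(u,v)=v,\qquad N_{k+1}(u,v)=N(u,N_k(u,v)).$$
Two examples are the *relay* $R(u,v)=g(u,v)$, with mobility $\sigma$, and the *echo* $E(u,v)=g(v,u)$, with mobility $1-\sigma$.

Suppose two agents hold $u$ and $v$. One spare mediator computes $E_k(u,v)$ by copying $v$ and listening $k$ times to $u$. Two spare mediators compute $R_k(u,v)$: one copies $v$, and then they take turns copying $u$ and listening once to each other.

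**Lemma 2.** *Let $N$ be a pull with mobility $\mu$. Each $N_k$, $k\ge1$, is a pull, and its coefficient satisfies $\lambda_k(u,v)^{1/k}\to\mu(u)$ uniformly on $J^2$.*

*Moreover, given $0<a<b<1$ and $\eta>0$, there are $k$ and $\ell$ with the following property. For all $u_0,v\in J$, the sequence $u_{i+1}=N_k(u_i,v)$, which moves monotonically toward $v$, satisfies:*

1. *every step has length at most $\eta$;*
2. *$[u_0,u_\ell]$ contains no interval of length $\eta$ on which $\mu\le a$;*
3. *if $\mu\ge b$ on $[u_0,u_\ell]$, then $|u_\ell-v|\le\eta$.*

*Proof:* We have $\lambda_k(u,v)=\prod_{i<k}\lambda(u,N_i(u,v))$ and $|N_i(u,v)-u|\le2\rho^i$, where $\rho=\max\lambda<1$. Since $\log\lambda$ is uniformly continuous, $k^{-1}\log\lambda_k\to\log\mu(u)$ uniformly.

Choose $a<a'<c<b'<b$ and put $\ell=\lceil c^{-k}\rceil$. For large $k$, we have $\lambda_k(u,v)\le(a')^k$ whenever $\mu(u)\le a$, and $\lambda_k(u,v)\ge(b')^k$ whenever $\mu(u)\ge b$.

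Every step has length at most $2\rho^k$. A subinterval of $[u_0,u_\ell]$ on which $\mu\le a$ is covered by the steps starting in it and at most one other step. Its length is therefore at most $2\rho^k+2\ell(a')^k$. If $\mu\ge b$ on $[u_0,u_\ell]$, then $|u_\ell-v|\le2\exp(-\ell(b')^k)$. All three bounds tend to zero as $k\to\infty$. ∎

The next proof uses three mediators who listen to one another in a ring. Their disagreement rotates around the ring by an angle that depends on their susceptibility. This divides $J$ into many short cells, and we move an opinion toward a target by a nearly fixed number of cells, however distant the target is.

**Theorem 1.** *Let $m\ge3$ be odd. If $f$ is nowhere constant, then the median of $x_1,\dots,x_m$ is a uniform limit of functions in $\mathcal P_4$, and hence is attainable with four mediators. Otherwise, the median is not attainable.*

*Proof:* Suppose first that $f$ is constant on an interval $J_0$ of positive length. Take $x\in J_0^m$ and start all mediators at $x_1$. Then (1) is linear, so $x^*$ is a weighted average of $x$ with weights independent of $x$. A limit of such functions is again a weighted average on $J_0^m$, and the median is not.

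Now let $f$ be nowhere constant, and fix $0<\delta<|J|$.

*Step 1: the ring.* Let three mediators with opinions $Y_0,Y_1,Y_2$ perform $d\ge1$ simultaneous updates $Y_i\leftarrow g(Y_i,Y_{i+1})$, with indices modulo 3. Denote the final $Y_0$ by $N^+(u,v)$ if they start from $(v,u,u)$, and by $N^-(u,v)$ if they start from $(u,v,v)$.

We may write $Y_i=u+\alpha_i(v-u)$, where $\alpha$ starts from $(1,0,0)$ or $(0,1,1)$ and evolves by
$$\alpha_i\leftarrow(1-\sigma(Y_i))\alpha_i+\sigma(Y_i)\alpha_{i+1}.$$
From the first update on, $\alpha_0\in(0,1)$, so $N^\pm$ are pulls. When $u=v$, this recursion is multiplication by a fixed circulant matrix with eigenvalues $1$, $\zeta(u)$ and its conjugate, where
$$\zeta(u)=1-\sigma(u)+\sigma(u)e^{2\pi\mathrm i/3}.$$
The mobilities are therefore
$$\mu^+=\tfrac13+\psi,\qquad\mu^-=\tfrac23-\psi,\qquad\text{where }\psi=\tfrac23\operatorname{Re}\zeta^d.$$

We have $|\zeta|\ge\frac12$, and $\arg\zeta$ is a continuous, strictly increasing function of $\sigma$. The oscillation of $\arg\zeta$ over a closed subinterval of $J$ of length $\delta$ is thus positive. By compactness, it is bounded below by some $\kappa>0$. Fix $d\ge2\pi/\kappa$ and put $\gamma=\frac23 2^{-d}$. Every such subinterval then contains a point with $\psi\ge\gamma$ and a point with $\psi\le-\gamma$.

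*Step 2: the cells.* For $c>0$, let $\nu(c)$ be the greatest length of an increasing sequence in $J$ along which $|\psi|\ge c$ and the sign of $\psi$ alternates. It is finite by uniform continuity, and nonincreasing in $c$. Hence there are $0<c_1<c_2<c_3\le\gamma$ with $\nu(c_1)=\nu(c_3)=:\nu$.

Let $p_1<\dots<p_\nu$ be a longest sequence for $c_3$. These points cut $J$ into pieces of length at most $2\delta$, since otherwise Step 1 would lengthen the sequence.

Suppose $\psi(p_j)<0<\psi(p_{j+1})$. In $[p_j,p_{j+1}]$, the compact set $\{\psi\le-c_1\}$ lies entirely to the left of the compact set $\{\psi\ge c_1\}$, since otherwise $\nu(c_1)\ge\nu+2$. Choose $e_j$ strictly between the two sets. Do likewise when the signs are reversed, and let $e_0$ and $e_\nu$ be the endpoints of $J$.

Give the *cell* $C_j=[e_{j-1},e_j]$ the sign of $\psi(p_j)$. Then
$$\psi>-c_1\ \text{on positive cells},\qquad\psi<c_1\ \text{on negative cells}.\tag{3}$$
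On $[e_0,p_1]$ and $[p_\nu,e_\nu]$, this again follows from $\nu(c_1)=\nu$. Each cell has positive length, at most $4\delta$. Let $\iota:J\to[0,\nu]$ be linear on each cell, with $\iota(e_j)=j$.

*Step 3: moving a nearly fixed number of cells.* Choose $\eta$ smaller than the length of every cell, and so small that every cell contains an interval of length $\eta$ on which $\psi$ has the sign of the cell and $|\psi|\ge c_2$. Apply Lemma 2 to $N^+$ with $(a,b)=(\frac13-c_2,\frac13-c_1)$, and to $N^-$ with $(a,b)=(\frac23-c_2,\frac23-c_1)$. Denote the resulting maps $(u_0,v)\mapsto u_\ell$ by $S^+$ and $S^-$.

Say that $S^+$ *favors* the integers having the parity of the indices of the positive cells, and that $S^-$ favors the other integers. Let $u\le v$, let $S\in\{S^+,S^-\}$ favor $j$, and put $w=S(u,v)$. Then
$$\iota(u)\le j\ \Longrightarrow\ \iota(w)\le j+1,\tag{4}$$
$$\iota(u)\ge j-1\ \text{ and }\ \iota(v)\ge j+1\ \Longrightarrow\ \iota(w)\ge j.\tag{5}$$
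Indeed, if (4) failed, $[u,w]$ would contain $C_{j+1}$, contrary to part 2 of Lemma 2. If (5) failed, we would have $[u,w]\subset C_j$ and $C_{j+1}\subset[w,v]$. By (3), this contradicts part 3.

Put $L=2m+2$. Let $T(u,v)$ be the result of applying to $u$ the maps $S^+(\cdot,v)$ and $S^-(\cdot,v)$ alternately, $L$ maps in all. Then $T(u,v)\in[u,v]$, and
$$\begin{aligned}|\iota(T(u,v))-\iota(u)|&\le L+2&&\text{always},\\ |\iota(T(u,v))-\iota(u)|&\ge L-2&&\text{if }|\iota(v)-\iota(u)|\ge L+1.\end{aligned}\tag{6}$$
For $u\le v$, the first bound follows by applying (4) with $j,j+1,\dots,j+L-1$, where $j\in[\iota(u),\iota(u)+2)$ is favored by $S^+$. The second follows in the same way from (5), starting with the favored $j\in(\iota(u)-1,\iota(u)+1]$. The case $u\ge v$ is symmetric.

*Step 4: the median.* A fourth mediator starts from $U=x_1$ and performs $\nu$ rounds. Each round consists of $U\leftarrow T(U,x_j)$ for $j=1,\dots,m$. The three ring mediators can compute each required value $N^\pm_k(U,x_j)$, because between runs of the ring they need only copy $U$ and the previous $Y_0$. The final $U$ is therefore a function in $\mathcal P_4$.

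Let $\Delta=\iota(U)-\iota(\operatorname{med}x)$ and $H=m(L+2)$. During a round, $\Delta$ stays within $H$ of its starting value. If a round starts with $\Delta\le-2H$, then $\Delta\le-H\le-(L+1)$ throughout it. At least $(m+1)/2$ of the $x_j$ lie at or above the median. By (6), the round increases $\Delta$ by at least
$$\tfrac{m+1}2(L-2)-\tfrac{m-1}2(L+2)=2.$$
The case $\Delta\ge2H$ is symmetric. A round that starts with $|\Delta|<2H$ ends with $|\Delta|<3H$.

Initially $|\Delta|\le\nu$, so after $\nu$ rounds $|\Delta|\le3H$. Thus $|U-\operatorname{med}x|\le12H\delta$ for every profile. Since $H$ does not depend on $\delta$, the theorem follows. ∎

To describe all attainable rules, we run one schedule on two profiles $x,y\in J^m$ at once. Maps such as $g$ and $N_k$ act on points of $J^2$ coordinatewise. A subset of $J^2$ is *invariant* if it contains $g(p,v)$ whenever it contains $p$ and $v$. Call the $m$ points $(x_j,y_j)$ the *generators*, and define:

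- $K=K(x,y)$, the smallest closed invariant set containing the generators;
- $K_r=K_r(x,y)$, the closure of $\{(P(x),P(y)):P\in\mathcal P_r\}$;
- $Q=I(x)\times I(y)$, and $\Omega=\{(z,z')\in Q:f(z)\ne f(z')\}$.

Clearly $K_r\subset K_{r+1}\subset K\subset Q$. One extra mediator can store a value while another value is computed, so
$$p,v\in K_r\ \Longrightarrow\ g(p,v)\in K_{r+1}.\tag{7}$$
Consequently, $K$ is the closure of $\bigcup_rK_r$.

**Lemma 3.** *The set $K$ is convex. For $r\ge3$, the set $K_r$ contains every connected component of $\Omega$ that it meets, and every segment joining one of its points to a generator.*

*Proof:* Let either $\mathcal L=V=K$, or $\mathcal L=K_r$ with $V$ the set of generators. In both cases $\mathcal L$ is closed, and it contains $R_k(p,v)$ and $E_k(p,v)$ for all $p\in\mathcal L$ and $v\in V$. For $K_r$, this holds because two spare mediators are available.

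Let $D_1\times D_2\subset\Omega$ be a product of compact intervals containing a point $(z,z')\in\mathcal L$, and let $w\in D_1$. We claim that $(w,z')\in\mathcal L$.

The interval $\sigma(D_1)$ does not contain $\sigma(z')$. Hence one of the pulls $R,E$ has a mobility satisfying $b:=\min_{D_1}\mu>\mu(z')$. Call it $N$. Choose $a\in(\mu(z'),b)$, and $\eta$ so small that $\mu\le a$ within distance $\eta$ of $z'$. Since $w\in I(x)$, there is a generator $v=(x_j,y_j)$ with $w\in[z,x_j]$.

Take $k,\ell$ from Lemma 2 and iterate $N_k(\cdot,v)$ from $(z,z')$. This gives points $(u_i,u_i')\in\mathcal L$ for $0\le i\le\ell$. By part 2 of that lemma, every $u_i'$ is within $\eta$ of $z'$. If $w\in[z,u_\ell]$, then by part 1 some $u_i$ is within $\eta$ of $w$. Otherwise $[z,u_\ell]\subset D_1$, and part 3 gives $|u_\ell-w|\le|u_\ell-x_j|\le\eta$. Letting $\eta\to0$ proves the claim.

The same argument applies to the second coordinate, so $D_1\times D_2\subset\mathcal L$. Every point of $\Omega$ has such a product as a neighborhood in $Q$. Thus $\mathcal L\cap\Omega$ is open in $Q$ and closed in $\Omega$, which proves the assertion about components.

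Finally, let $p\in\mathcal L$, $v\in V$ and $s\in[p,v]$. Let $q$ be the point of $\mathcal L\cap[p,s]$ nearest to $s$, and suppose $q\ne s$. If $q\in\Omega$, then $\mathcal L$ contains a neighborhood of $q$ in $Q$, and hence a nearer point. If $q\notin\Omega$, then $\sigma$ has the same value $\theta$ at both coordinates of $q$. In that case $R_k(q,v)=q+\theta^k(v-q)$ is a nearer point for large $k$. Both cases are contradictory, so $[p,v]\subset\mathcal L$. This gives the assertions about segments and convexity. ∎

**Theorem 2.** *Suppose that $f$ is nowhere constant. A rule $\Phi$ is attainable if, and only if,*
$$(\Phi(x),\Phi(y))\in K(x,y)\quad\text{for all }x,y\in J^m.\tag{8}$$
*If (8) holds with $K_4$ in place of $K$, then $\Phi$ is attainable with seven mediators.*

*Proof:* Run a schedule from the profile $x$ with all mediators at $x_1$, and from $y$ with all mediators at $y_1$. Each agent's pair of opinions starts at a generator. By (2), and because $K$ is convex and invariant, these pairs stay in $K$. The pair of consensus values therefore lies in $K$. Since $K$ is closed, every attainable rule satisfies (8).

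Conversely, assume (8) and fix $\varepsilon>0$. Call a function $P$ *good* at $x$ if $|P(x)-\Phi(x)|<\varepsilon$, and let $O_P$ be the set of such $x$. By (8), the open sets $O_P\times O_P$, with $P\in\bigcup_r\mathcal P_r$, cover $J^m\times J^m$. The Lebesgue number lemma gives a finite cover $X_1,\dots,X_s$ of $J^m$, and functions $P_{ij}$ that are good on $X_i\cup X_j$. All $P_{ij}$ lie in one $\mathcal P_r$. Under the last hypothesis of the theorem, we may take $r=4$.

Consider the following procedure on two mediators $A$ and $B$. Set $A\leftarrow P_{11}$. Then, for $i=2,\dots,s$:

1. set $B\leftarrow P_{ii}$;
2. for $j=1,\dots,i-1$, set $B\leftarrow\operatorname{med}(A,B,P_{ij})$;
3. set $A\leftarrow B$.

A median of three functions is good wherever two of them are. Suppose that $A$ is good on $X_1\cup\dots\cup X_{i-1}$ when stage $i$ begins. By induction on $j$, after the $j$th median $B$ is good on $X_i\cup X_1\cup\dots\cup X_j$. The two good arguments are $B$ and $P_{ij}$ on $X_i$; they are $A$ and $B$ on $X_1\cup\dots\cup X_{j-1}$; and they are $A$ and $P_{ij}$ on $X_j$. Hence the final $A$ is good everywhere.

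Now replace each median by the program of Theorem 1, with its three arguments acting as idle principals. The median is 1-Lipschitz in the maximum norm, so the errors at most add, and their sum can be made smaller than $\varepsilon$. Computing $P_{ij}$ while storing $A$ and $B$ takes $r+2$ mediators. Computing a median takes $3+4$. Lemma 1 completes the proof, with $\max\{r+2,7\}$ mediators. ∎

**Remark 1.** Theorem 1 requires no minimum amount of variation in $f$. A constant susceptibility yields only weighted averages, whereas an arbitrarily small nowhere constant perturbation of it yields the median. In contrast with [6], [7], the update rule is not adapted to the target. With $\beta=\frac12$, each listener simply gives equal weights to herself and one neighbor. □

## III. Susceptibility Functions

We now compute the sets $K(x,y)$. The first two cases below have strictly monotone $f$, and share the following result. Write $x\preceq y$ if $x\le y$ and
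$$g(z,v)\le g(z',v)\quad\text{for all }z\in I(x),\ z'\in I(y)\text{ with }z\le z',\text{ and all }v\in I(x)\cap I(y).\tag{9}$$

**Proposition 2.** *Suppose that $f$ is strictly monotone. A rule $\Phi$ is attainable if, and only if, it is a mean and $\Phi(x)\le\Phi(y)$ whenever $x\preceq y$. Every attainable rule, and in particular every monotone mean, is attainable with seven mediators.*

*Proof:* Let $Q_<$, $Q_\le$ and $Q_>$ be the parts of $Q$ where $z<z'$, $z\le z'$ and $z>z'$. The components of $\Omega$ are the convex sets $Q_<$ and $Q_>$, when these are nonempty. If $Q_<$ is nonempty, then by convexity its closure is $Q_\le$, and similarly for $Q_>$. We apply Lemma 3 in each of the following cases.

If $x=y$, then $K=K_3$ is the diagonal of $Q$, which is a segment between two generators. If neither $x\le y$ nor $y\le x$, then both components contain a generator, so $K=K_3=Q$.

By symmetry, it remains to treat $x\le y$ with $x\ne y$. Here $K_3\supset Q_\le$. We claim that $Q_\le$ is invariant exactly when (9) holds. Invariance implies (9) because $(v,v)\in Q_\le$. Conversely, assume (9). If $I(x)\cap I(y)$ is empty, then $Q_\le=Q$ is invariant. Otherwise, take $(z,z'),(u,u')\in Q_\le$ and put $v=\max\{u,\underline y\}$. Then $v\in I(x)\cap I(y)$ and $u\le v\le u'$, so
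$$g(z,u)\le g(z,v)\le g(z',v)\le g(z',u').$$
This proves the claim.

If $x\preceq y$, it follows that $K=K_3=Q_\le$. If not, then $K_4$ meets $Q_>$ by (7), and so $K=K_4=Q$. Theorem 2 now gives all the assertions. ∎

Every mean satisfies $\Phi(x)\le\Phi(y)$ when $\overline x\le\underline y$. We therefore need to evaluate (9) only for $x\le y$ with $\underline y<\overline x$. For such pairs, $I(x)\cap I(y)=[\underline y,\overline x]$, and $Q_<$ is dense in $Q_\le$.

### A. Stubborn Positives

Let $f(z)=\frac12(1-z)$ and $J\subset[-1,1)$.

*Motivation:* In [10], this function models jurors who become harder to persuade as they approach certainty of acquittal, represented by $1$. Two natural questions are whether such a jury must lean toward acquittal, and whether making a juror more lenient can harm the defendant.

*Analysis:* Both questions are settled by the following theorem.

**Theorem 3.** *For stubborn positives on $J\subset[-1,1)$, a rule $\Phi$ is attainable if, and only if, it is a mean and $\Phi(x)\le\Phi(y)$ for all $x\le y$ such that*
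$$\overline x-\underline x-\underline y\le\frac{1+\beta}{1-\beta}.\tag{10}$$
*Seven mediators suffice. For $\beta=\frac12$, the attainable rules are exactly the monotone means.*

*Proof:* Let $x\le y$ and $\underline y<\overline x$. Expanding $g$ gives
$$g(z',v)-g(z,v)=(z'-z)\Big[1-\tfrac{1-\beta}2(1+v-z-z')\Big].$$
Since $Q_<$ is dense in $Q_\le$, condition (9) holds exactly when the bracket is nonnegative for all $(z,z')\in Q_\le$ and $v\in[\underline y,\overline x]$. The bracket is smallest at $(z,z',v)=(\underline x,\underline y,\overline x)$, where its nonnegativity is (10). Now apply Proposition 2. For $\beta=\frac12$, the right side of (10) equals $3$, so (10) always holds. ∎

**Remark 2.** It is shown in [10] that the consensus value equals $-1$ only if every agent starts at $-1$. By Theorem 3, the minimum is nevertheless attainable. One principal at $-1$, whose identity is unknown when the schedule is chosen, can thus bring the consensus arbitrarily close to $-1$. □

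### B. Stubborn Neutrals

Let $f(z)=z^2$ and $J\subset(0,1]$. The case $J\subset[-1,0)$ follows by changing signs.

*Motivation:* Here $0$ represents an established norm, near which individuals resist influence [10]. Our assumption on $J$ describes a group that agrees on the direction of a change and must settle its size.

*Analysis:* The criterion is now quadratic.

**Theorem 4.** *For stubborn neutrals on $J\subset(0,1]$, a rule $\Phi$ is attainable if, and only if, it is a mean and $\Phi(x)\le\Phi(y)$ for all $x\le y$ such that*
$$\overline x^{\,2}+\overline x\,\overline y+\overline y^{\,2}-\underline y\,(\overline x+\overline y)\le\frac1{1-\beta}.\tag{11}$$
*Seven mediators suffice. If $3(1-\beta)(\max J)^2\le1$, the attainable rules are exactly the monotone means.*

*Proof:* Let $x\le y$ and $\underline y<\overline x$. We have
$$g(z',v)-g(z,v)=(z'-z)\big[1-(1-\beta)h\big],\qquad h=z^2+zz'+(z')^2-v(z+z').$$
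The function $h$ decreases in $v$. At $v=\underline y$, it increases in both $z$ and $z'$ on $Q$, because $z>0$ and $z'\ge\underline y$. Its maximum is therefore taken at $(z,z',v)=(\overline x,\overline y,\underline y)$. As in the preceding proof, (9) is equivalent to (11), and Proposition 2 applies. The left side of (11) is at most $3(\max J)^2$, which gives the last assertion. ∎

### C. Stubborn Extremists

Let $f(z)=1-z^2$ and $J=[-c,c]$ with $0<c<1$.

*Motivation:* These individuals, studied in [9], [11], [12], become harder to persuade near either pole. Their behavior does not distinguish the two poles, so no schedule can favor one of them.

*Analysis:* Among monotone means, this symmetry is the only restriction. A rule is *odd* if $\Phi(-x)=-\Phi(x)$.

**Theorem 5.** *For stubborn extremists on $J=[-c,c]$, $0<c<1$, every odd monotone mean is attainable with seven mediators. If $\beta\ge\frac14$, no other rule is attainable.*

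*Proof:* The map $g$ is odd, so the set $\{z'=-z\}$ is invariant. Also,
$$\partial_zg(z,v)=1-(1-\beta)(1+2zv-3z^2)\ge1-\tfrac43(1-\beta).$$
For $\beta\ge\frac14$, the map $g$ is thus nondecreasing in both arguments, and $\{z\le z'\}$ is invariant. Together with $K\subset Q$, Theorem 2 gives the second assertion.

For the first assertion, fix $x$ and $y$. The lines $z'=\pm z$ bound four closed half-planes. Let $\Gamma$ be the intersection of $Q$ with those that contain all the generators. If $\Phi$ is an odd monotone mean, then $(\Phi(x),\Phi(y))\in\Gamma$. By Theorem 2, it suffices to prove $\Gamma\subset K_3$.

If $y=\pm x$, then $\Gamma$ is a segment between two generators, and Lemma 3 applies. Otherwise the convex set $\Gamma$ lies in neither line, so $\Gamma\cap\Omega$ is dense in $\Gamma$. The components of $\Omega$ are the nonempty intersections of $Q$ with the four open sectors between the lines. By Lemma 3, we need only show that $K_3$ meets each sector that $\Gamma$ meets.

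All functions in $\mathcal P_3$ are odd. Negating a profile or exchanging the two profiles therefore reflects $K_3$ and $\Gamma$ in the same way. So we may take the sector to be $\Sigma=\{z'>|z|\}$. We may also assume that it contains no generator.

Since $Q$ meets $\Sigma$, some generator $p$ has second coordinate $\overline y>0$. Its first coordinate is nonzero, and after replacing $x$ by $-x$ if necessary, it is positive. Since $\Gamma\not\subset\{z'\le z\}$, some generator $(u,u')$ has $u'>u$. It is not in $\Sigma$, so $u'\le-u$, and hence $u<0$.

If $u'\le0$, then $(u,u')$ lies in the sector $\{z<-|z'|\}$. So does $(u,\eta)\in Q$ for small $\eta>0$, and Lemma 3 puts this point in $K_3$. Whatever the sign of $u'$, then, $K_3$ contains a point with negative first and positive second coordinate. The segment from that point to $p$ lies in $K_3$ by Lemma 3, and it crosses the axis $z=0$ inside $\Sigma$. ∎

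## IV. Examples

All individuals in this section are stubborn positives, with $J\subset[-1,1)$. The simulation in [10] uses a fixed network and finds a consensus value above the DeGroot value. We first note that on a fixed network it can never be below. The argument is a discrete form of the conservation law for generalized means in [5].

**Proposition 3.** *Suppose that a probability vector $\pi$ satisfies $\pi^\top W(t)=\pi^\top$ for all $t$. Then*
$$x^*\ge1-\prod_i(1-x_i(0))^{\pi_i}\ge\pi^\top x(0),$$
*and the last quantity is the DeGroot consensus value for the same weights.*

*Proof:* With $s_i=\frac12(1-x_i)>0$, equation (1) becomes
$$s_i(t+1)=s_i(t)\big[1+(W(t)s(t))_i-s_i(t)\big].$$
Since $\log(1+a)\le a$ and $\pi^\top(W(t)-I)=0$, the sum $\sum_i\pi_i\log s_i(t)$ is nonincreasing. This gives the first inequality. The second is the inequality of arithmetic and geometric means. In the DeGroot model, $\pi^\top x(t)$ is constant. ∎

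For $m=3$, place the two principals of least weight $\pi_i$ at $\min J$, and everyone else at $\max J$. Then $x^*$ exceeds both the minimum and the median of the profile by at least $|J|/3$. Fixed networks therefore approximate neither rule, with any number of mediators.

**Example 1.** One mediator suffices to attain the minimum. Let two principals hold $u$ and $v$. The mediator shuttles between them, implementing $u\leftarrow E_k(u,v)$ and then $v\leftarrow E_k(v,u)$ in each round. The order of the two opinions is preserved, and for fixed $k$ their gap shrinks geometrically, uniformly in the initial state.

The mobility $1-\sigma$ is strictly increasing, so it is the *more stubborn* principal who gives way. Precisely, fix $\varepsilon>0$ and take $k$ large. By the first assertion of Lemma 2, in any round that starts with a gap of at least $\varepsilon$, the lower opinion moves at most $\varepsilon$ times as far as the upper one. The upper one moves at most $2$ in total. After enough rounds, both are therefore within $3\varepsilon$ of the original minimum. Pairing principal 1 with principals $2,\dots,m$ in turn, and applying Lemma 1, proves the claim.

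The mediator cannot be dispensed with. In a schedule without mediators, let $i$ be an agent who is among the first not to be idle. Start her at $\min J$ and everyone else at $\max J$. After her first update, all opinions exceed $\min J$ by at least $\beta f(\min J)|J|$, a bound that does not depend on the schedule. □

**Example 2.** Let $\beta=\frac14$ and $J=[-1,\frac12]$. Compare the juries $x=(-1,\frac12)$ and $y=(-\frac12,\frac12)$. The second is the more lenient, but (10) fails because $2>\frac53$. A single step already reverses the order slightly:
$$g(-1,\tfrac12)=\tfrac18>\tfrac1{16}=g(-\tfrac12,\tfrac12).$$
By the proof of Proposition 2, $K_4(x,y)=Q$, and this set contains $(\frac12,-\frac12)$. For any tolerance, one schedule with four mediators therefore leads the first jury to a consensus near $\frac12$ and the second to a consensus near $-\frac12$. Making one juror more lenient turns a consensus for acquittal into one for conviction. □

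## V. Conclusions

We have characterized the rules that discrete-time polar opinion dynamics can approximate with mediators and opinion-independent weights, for every common susceptibility function that is continuous, positive and nowhere constant on a compact interval. They always include the median, and every obstruction is visible on two opinion profiles. For strictly monotone susceptibility, they include all monotone means, and seven mediators suffice.

Several questions remain. Our schedules can have very long periods, and we have not determined how the period must grow with the accuracy. We do not know whether seven mediators are needed, or whether a fixed number suffices for every $f$ in Theorem 2. Susceptibilities that vanish in the opinion interval, as for stubborn neutrals of both signs, are not covered. It would also be of interest to determine what remains attainable when listening must be reciprocal.
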